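# Spurious correlations of the ridge-type covariance matrix estimator between uncorrelated groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\ell_2$-penalized covariance matrix estimator maximizes the normal loglikelihood minus a multiple of the squared Frobenius distance to a target matrix. We ask whether it keeps apart groups of variables that are uncorrelated in both the target and the (nonsingular) sample covariance matrix, as the other ridge-type estimators do. For a fixed penalty parameter the answer is governed by one curve in the plane of sample and target eigenvalues. If the rectangle spanned by the two spectra avoids this curve, the estimate is unique and block diagonal. Every open rectangle that meets the curve contains the spectra of a counterexample with two groups of three variables. Far along the curve, the spurious correlation comes arbitrarily close to one. In every such rectangle it is moreover undecidable, with the group size part of the input, whether the estimate stays block diagonal for all numbers of uncorrelated replicates of a given group. We show that the penalized loglikelihood simulates a class of quadratic forms in orthogonal projections, uniformly in the number of replicates, and then apply the theorem MIP\* = RE.

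**Keywords** Block diagonal matrix · Correlation screening · Multivariate normal distribution · Ridge penalty · Undecidability

## 1 Introduction

Consider a sample from a zero-mean $p$-variate normal law with sample covariance matrix $S\succ0$. Van Wieringen and Leday (2024) introduced the $\ell_2$-penalized covariance matrix estimator

$$\widehat\Sigma(\lambda_\sigma)\in\arg\min_{\Sigma\succ0}\ \log|\Sigma|+\operatorname{tr}(\Sigma^{-1}S)+\tfrac12\lambda_\sigma\|\Sigma-T\|_F^2, \tag{1}$$

with penalty parameter $\lambda_\sigma>0$ and target $T\succeq0$. They compared it with other ridge-type estimators, among other things as a tool for correlation screening. Suppose that the variables fall into groups, and that all entries of $S$ and $T$ between different groups vanish. Neither the data nor the target then suggests a dependence between the groups. Here we investigate whether the estimator may nonetheless report one.

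The other ridge-type estimators cannot. Those of Warton (2008) and Ledoit and Wolf (2004) are linear combinations of $S$ and a target. The $\ell_2$-penalized precision matrix estimator of van Wieringen and Peeters (2016) is a matrix function of such a combination. All three inherit a common block structure of their inputs. For the graphical lasso, a stronger property of this kind underlies the screening rules of Witten et al. (2011) and Mazumder and Hastie (2012), which split the problem into independent blocks.

The graphical lasso is a convex problem, and (1) need not be. The nonconvexity of the normal likelihood in $\Sigma$ is well documented (Bien and Tibshirani 2011; Zwiernik et al. 2017). It can be avoided by geodesically convex penalties (Dümbgen and Tyler 2016), and other ridge-type proposals penalize $\operatorname{tr}(\Sigma^{-1})$ instead (Warton 2008; Cibinel et al. 2024). For (1) itself, van Wieringen and Leday (2024) treat targets that share their eigenvectors with $S$ and outline a numerical procedure for the rest. To our knowledge the block structure of (1) has not been studied.

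We find that the estimator can report such a dependence, and we determine exactly which bounds on the spectra of $S$ and $T$ exclude this. When such bounds do not exclude it, no algorithmic criterion can take their place: whether the uncorrelated replicates of a given group are always kept apart is undecidable.

The last result rests on the theorem MIP\* = RE of Ji et al. (2020), in the form given by Bowen et al. (2025). The passage from that theorem to expressions in projections follows known lines (Kim et al. 2018; Mančinska et al. 2025). The idea of creating an interaction by a second-order perturbation of a degenerate minimum is borrowed from physics and quantum complexity theory (Anderson 1959; Kempe et al. 2006). The new step is to realize these expressions with the two matrices of problem (1). The error is uniform in the number of replicates and vanishes at the groupwise estimate, which allows conclusions about exact zeros.

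We start from the estimating equation and its univariate case, which defines the relevant curve. We then give conditions under which groups are kept apart, followed by the simulation lemma. The lemma is applied first to correlation screening and then to undecidability. All proofs are collected in the Supplementary Material at the end of the paper.

## 2 The estimating equation

Multiplying $S$, $T$ and $\Sigma$ by $\lambda_\sigma^{1/2}$ reduces (1) to the case $\lambda_\sigma=1$ and changes no correlation. **We therefore set $\lambda_\sigma=1$ throughout.** We denote the loss in (1) by $L$ and call any of its global minimizers an *estimate*. Estimates exist because $S\succ0$. For singular $S$ the loss is unbounded below, as is seen by letting $\Sigma$ degenerate along a null vector of $S$. Every estimate solves the cubic equation of van Wieringen and Leday (2024),

$$\Sigma+\Sigma^3-\Sigma T\Sigma=S. \tag{2}$$

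If $S$ and $T$ are block diagonal, the groupwise estimates always assemble into a root of (2). The question is whether this root is the best one.

For $p=1$ the loss is $f_{s,t}(z)=\log z+s/z+\tfrac12(z-t)^2$. It may have two local minima, and the next lemma describes when they tie.

**Lemma 1** *For each $t>\sqrt3$ there is exactly one $s=s^*(t)>0$ such that $f_{s,t}$ has two global minimizers, $a(t)<b(t)$. For $0\le t\le\sqrt3$ there is none. Furthermore:*

*(i) $a(t)<1/\sqrt3<b(t)$, and $f_{s,t}''$ is positive at both points;*

*(ii) $s^*$, $a$ and $b$ are smooth, $s^*$ and $a$ are strictly decreasing, and $b$ is strictly increasing;*

*(iii) $s^*(t)\to1/\sqrt{27}$ as $t\downarrow\sqrt3$, and $a(t)/b(t)\to0$ as $t\to\infty$.*

We call
$$\mathcal C=\{(s^*(t),t):t>\sqrt3\}$$
the *coexistence curve*. It is the Maxwell equal-area curve of the cubic. When the univariate equation has three positive roots, the largest is an estimate only if $s\ge s^*(t)$. We always work with the definition (1) rather than with a rule for selecting roots.

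## 3 Separation

Let $s_\pm$ and $t_\pm$ be the extreme eigenvalues of $S$ and $T$, and write $R(S,T)=[s_-,s_+]\times[t_-,t_+]$. Given a partition of the variables into groups, we call a matrix *separated* if its entries between different groups vanish. A positive definite matrix is separated if and only if its inverse is, so the notion covers both marginal and partial correlations.

**Proposition 2** *Let $S\succ0$ and $T\succeq0$ be separated.*

*(i) If $S$ and $T$ commute, some estimate is separated.*

*(ii) If $R(S,T)\cap\mathcal C=\emptyset$, the estimate is unique and separated.*

Part (i) covers all isotropic targets. In the original units, part (ii) applies in particular when
$$\lambda_\sigma t_+^2\le3\qquad\text{or}\qquad 27\lambda_\sigma s_-^2\ge1 .$$
It also applies when $R(S,T)$ lies wholly on one side of the curve, although the loss may then have several local minima.

To find failures we replicate a single group. With $m$ uncorrelated copies of a group of $p$ variables, the inputs are $S\otimes I_m$ and $T\otimes I_m$. We write $L_m$ for the corresponding loss and $L_m^*$ for its minimum. A candidate $\Sigma$ is a $p\times p$ array of $m\times m$ blocks $\Sigma_{ij}$, and it is separated if all these blocks are diagonal. The loss of a separated matrix is the sum of the losses of its groups. Hence $L_m^*\le mL_1^*$, with equality if and only if some estimate is separated.

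## 4 The loss near the coexistence curve

Fix distinct $t_1,\dots,t_p>\sqrt3$. For each $i$ let $x_i$ be one of $a(t_i),b(t_i)$, and let $y_i$ be the other. Call $i$ and $j$ *alike* if $x_i$ and $x_j$ are both values of $a$ or both values of $b$. Put $X=\operatorname{diag}(x_i)$ and $T_0=\operatorname{diag}(t_i)$.

For a tuple $P=(P_1,\dots,P_p)$ of real $m\times m$ orthogonal projections, define

$$\Sigma_P=\bigoplus_{i=1}^p\,[x_iI_m+(y_i-x_i)P_i],\qquad N(P)=\sum_i\operatorname{tr}P_i .$$

With target $T_0$ and sample covariance matrix $\operatorname{diag}(s^*(t_i))$, all $\Sigma_P$ tie as estimates for $m$ replicates. A perturbation of the inputs breaks the tie, and the following lemma shows that we can largely prescribe how. Here $\|\cdot\|$ denotes the operator norm.

**Lemma 3** *Let*
$$Q(P)=\sum_ic_i\operatorname{tr}P_i+\sum_{i<j}c_{ij}\operatorname{tr}(P_iP_j),$$
*where the $c_i$ are real, $c_{ij}\ge0$ if $i$ and $j$ are alike, and $c_{ij}\le0$ otherwise. There are symmetric $p\times p$ matrices $E,D$ and constants $C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $T$ be symmetric with*
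$$\|T-T_0-\varepsilon E-\varepsilon^2D\|\le\varepsilon^3,$$
*and put $S=X+X^3-XTX$. Then $S,T\succ0$, and for every $m\ge1$ the excess loss $\Delta(\Sigma)=L_m(\Sigma)-mL_1(X)$ satisfies:*

*(i) for every $P$ there is a $\Sigma\succ0$ with $\Delta(\Sigma)\le\varepsilon^2Q(P)+C\varepsilon^3N(P)$;*

*(ii) for every estimate $\Sigma$ there is a $P$ with*
$$\Delta(\Sigma)\ge\varepsilon^2Q(P)-C\varepsilon^3N(P)+\varepsilon\|\Sigma-\Sigma_P\|_F^2 .$$

*The matrices $E,D$ and the constants $C,\varepsilon_0$ can be computed from the $t_i$, the choice of the $x_i$, and the coefficients of $Q$.*

The constants do not depend on $m$. Moreover, the error is proportional to $N(P)$ rather than to $m$, so it vanishes at $\Sigma_0=X\otimes I_m$.

The matrix $\Sigma_P$ is separated exactly when the $P_i$ are diagonal. Separation thus fails when noncommuting projections do better than commuting ones, as in the next example.

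*Example 1* Let $p=3$, $x_i=a(t_i)$, and $Q(P)=\sum_{i<j}\operatorname{tr}(P_iP_j)-\sum_i\operatorname{tr}P_i$. In terms of $Z_i=2P_i-I_m$,

$$Q(P)=\tfrac18\|Z_1+Z_2+Z_3\|_F^2-\tfrac98m. \tag{3}$$

Three signs cannot sum to zero, but three reflections of the plane can. The minimum of $Q$ is therefore $-1$ for one group and $-9/4<2\cdot(-1)$ for two. This is the familiar gap between a cut of a triangle and its vector relaxation (Goemans and Williamson 1995).

## 5 Correlation screening

For $t>\sqrt3$ define
$$\zeta(t)=\frac{b(t)-a(t)}{b(t)+a(t)},\qquad \varrho(t)=\zeta(t)\sqrt{\frac{3}{4-\zeta(t)^2}} .$$
By Lemma 1, $\varrho(t)>0$ and $\varrho(t)\to1$ as $t\to\infty$.

**Proposition 4** *Let $t>\sqrt3$ and $\eta>0$. There are $3\times3$ matrices $S,T\succ0$ with $\|S-s^*(t)I\|<\eta$ and $\|T-tI\|<\eta$ such that:*

*(i) in every estimate for one group, all correlations are smaller than $\eta$ in absolute value;*

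*(ii) in every estimate for two replicates, some correlation between the two groups exceeds $\varrho(t)-\eta$ in absolute value.*

For instance, all correlations in $S$, in $T$ and in the groupwise estimates can be below $0.01$ in absolute value, while every joint estimate has one above $0.99$ between the groups.

Propositions 2 and 4 together give an exact criterion in terms of spectral bounds. For an open rectangle $\mathcal R\subset(0,\infty)^2$, all separated inputs with $R(S,T)\subset\mathcal R$ have a separated estimate if and only if $\mathcal R\cap\mathcal C=\emptyset$.

The effect does not depend on exact zeros in the sample covariance matrix.

**Corollary 5** *Take $S,T$ from Proposition 4. Draw $Y_1,Y_2,\dots$ independently from $\mathcal N(0,S\otimes I_2)$, and apply (1) to the first $n$ observations with target $T\otimes I_2$ and $\lambda_\sigma=1$. Almost surely, for all large $n$, every estimate has a correlation exceeding $\varrho(t)-\eta$ in absolute value between the two independent groups.*

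The penalty parameter is held fixed here. There is thus no conflict with the consistency result of van Wieringen and Leday (2024), in which it tends to zero.

## 6 Undecidability

A group may be kept apart from a few replicates of itself but not from many. One would like to test, from $S$ and $T$, whether it is kept apart from any number of them. Our main result rules out such a test.

**Proposition 6** *Let $\mathcal R\subset(0,\infty)^2$ be an open rectangle that meets $\mathcal C$. There is an algorithm that takes a Turing machine $\mathcal M$ and returns an integer $p$, rational $p\times p$ matrices $S,T\succ0$ with $R(S,T)\subset\mathcal R$, a rational diagonal matrix $X$, and a rational $\delta>0$, such that:*

*(i) $X$ is the unique estimate for one group;*

*(ii) if $\mathcal M$ does not halt, then $X\otimes I_m$ is the unique estimate for $m$ replicates, for every $m$;*

*(iii) if $\mathcal M$ halts, then for all sufficiently large $m$ we have $L_m^*\le m(L_1^*-\delta)$, and in every estimate the squared correlations between different groups sum to at least $\delta m$.*

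The rectangle may be arbitrarily small, so $S$ and $T$ may be arbitrarily close to isotropic. The difficulty does not lie in estimating the single group, whose estimate is diagonal and is supplied with the instance.

**Corollary 7** *Let $\mathcal R$ be as in Proposition 6, and consider rational pairs $(S,T)$ of arbitrary size with $R(S,T)\subset\mathcal R$.*

*(i) No algorithm decides whether all estimates are separated for all numbers of replicates.*

*(ii) No computable function of $(S,T)$ bounds the least number of replicates at which a nonseparated estimate occurs, for all pairs for which one occurs.*

## 7 Conclusion

Placing the ridge penalty on the covariance matrix has a consequence that placing it on the precision matrix does not: variables that are uncorrelated in both the sample and the target can become strongly correlated in the estimate. Within any open spectral rectangle that avoids the coexistence curve, groups can always be estimated one at a time. Within any that meets the curve, this fails already for six variables, and its validity for all numbers of replicates is undecidable. For screening purposes, the condition $\lambda_\sigma\|T\|^2\le3$ is a safeguard that can be checked before seeing the data.

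Our counterexamples are constructed, and we make no claim on how often the effect arises with targets used in practice. We also leave open whether it can occur with groups of size two, and whether undecidability persists at a fixed group size.

## Supplementary Material

### A Existence and location of estimates

If $\Sigma$ has eigenvalues $z_k$, then
$$L(\Sigma)\ge\sum_k\left(\log z_k+s_-/z_k+\tfrac12z_k^2-t_+z_k\right).$$
Each summand is bounded below and tends to infinity at $0$ and at $\infty$. Hence estimates exist.

Let $v$ be a unit eigenvector of an estimate, with eigenvalue $z$. By (2), $z+z^3-z^2v^\top Tv=v^\top Sv$. If $z\le1$, this gives $2z\ge s_-$. If $z>t_+$, it gives $z\le s_+$. Thus

$$\min\{1,s_-/2\}\le z\le\max\{s_+,t_+\}. \tag{4}$$

### B Proof of Lemma 1

Write $f=f_{s,t}$ and $\chi(z)=z^3-tz^2+z$, so that $z^2f'(z)=\chi(z)-s$. For $t\le\sqrt3$ the function $\chi$ is strictly increasing, and $f$ has a single critical point.

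For $t>\sqrt3$, the derivative $\chi'$ has zeros $z_-<1/\sqrt3<z_+$ with product $1/3$. The function $f$ has two local minima exactly when
$$\max\{0,\chi(z_+)\}<s<\chi(z_-).$$
The roots of $\chi=s$ then satisfy $a<z_-<r<z_+<b$. The minima are $a$ and $b$, and $f''=\chi'/z^2>0$ at both.

The difference $f(a)-f(b)$ has derivative $1/a-1/b>0$ with respect to $s$. It is positive near the upper end of the range of $s$, where $a$ and $r$ merge. It is negative near the lower end. Indeed, either $\chi(z_+)>0$ and $r$ merges with $b$, or $s\downarrow0$, in which case $f(a)\to-\infty$ while $f(b)\ge\log z_+$. So the difference has exactly one zero $s^*(t)$, which is smooth in $t$ by the implicit function theorem. This proves the first claims and (i).

Differentiating $f(a)=f(b)$ along the curve gives $ds^*/dt=-ab$. Differentiating $\chi(a)=\chi(b)=s^*$ then gives
$$\frac{da}{dt}=\frac{a}{a-r}<0,\qquad\frac{db}{dt}=\frac{b}{b-r}>0,$$
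which proves (ii). For (iii), note that $\chi(z_\pm)\to1/\sqrt{27}$ as $t\downarrow\sqrt3$, and that $a/b<z_-/z_+\to0$ as $t\to\infty$. ∎

### C Proof of Proposition 2

(i) Choose a common orthonormal eigenbasis $(u_i)$ of $S$ and $T$, each vector supported on one group, with eigenvalues $s_i$ and $t_i$. For $\Sigma=\sum_kz_kv_kv_k^\top$ with orthonormal $v_k$,
$$L(\Sigma)=\sum_{i,k}(u_i^\top v_k)^2f_{s_i,t_i}(z_k)\ge\sum_i\min f_{s_i,t_i}.$$
Equality holds for the separated matrix $\sum_i\hat z_iu_iu_i^\top$, where $\hat z_i$ minimizes $f_{s_i,t_i}$.

(ii) The loss is invariant under a change of sign of all variables in one group. A unique estimate is therefore separated, and it suffices to prove uniqueness. For any $(s,t)$, up to an additive constant,

$$L(\Sigma)=\operatorname{tr}f_{s,t}(\Sigma)+\operatorname{tr}[(S-sI)\Sigma^{-1}]+\operatorname{tr}[(tI-T)\Sigma]. \tag{5}$$

We use two standard facts. The map $\Sigma\mapsto\operatorname{tr}\varphi(\Sigma)$ is strictly convex when $\varphi$ is, and $\Sigma\mapsto\operatorname{tr}(A\Sigma^{-1})$ is convex when $A\succeq0$. We also use
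$$f_{s,t}''(z)=\frac{z^3-z+2s}{z^3},\qquad \frac{d^2}{d\omega^2}f_{s,t}(1/\omega)=z^2\chi'(z)\ \text{ at } z=1/\omega .$$
By Lemma 1, a rectangle $R(S,T)$ that avoids $\mathcal C$ falls in at least one of four cases.

*Case 1: $t_+\le\sqrt3$.* Take $t=t_+$. Then $\chi'\ge0$ with at most one zero, so (5) is strictly convex in $\Sigma^{-1}$.

*Case 2: $s_-\ge1/\sqrt{27}$.* Take $s=s_-$. Then $f_{s,t}''\ge0$ with at most one zero, so (5) is strictly convex in $\Sigma$.

*Case 3: $t_->\sqrt3$ and $s_->s^*(t_-)$.* Take $(s,t)=(s^*(t_-),t_-)$. If $\Sigma$ has eigenvalues below $b=b(t)$, raise them to $b$. This does not increase the first or third term of (5), and it strictly decreases the second. So every estimate satisfies $\Sigma\succeq bI$. On this set (5) is strictly convex, because $f_{s,t}''(b)>0$ and $z^3-z$ increases for $z\ge b>1/\sqrt3$.

*Case 4: $t_+>\sqrt3$ and $s_+<s^*(t_+)$.* Take $(s,t)=(s^*(t_+),t_+)$. Lowering the eigenvalues above $a=a(t)$ to $a$ shows in the same way that every estimate satisfies $\Sigma^{-1}\succeq a^{-1}I$. On this set (5) is strictly convex in $\Sigma^{-1}$, because $\chi'>0$ on $(0,a]$. ∎

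### D Proof of Lemma 3

We identify a $p\times p$ matrix with its Kronecker product with $I_m$, and put $\Pi_i=e_ie_i^\top\otimes I_m$. Write $s_i=s^*(t_i)$, $a_i=a(t_i)$, $b_i=b(t_i)$, $f_i=f_{s_i,t_i}$ and $g_i=f_i-\min f_i$. We call $a_i$ and $b_i$ the *wells* of index $i$. By Lemma 1 the $2p$ wells are distinct.

With $U=T-T_0$ we have $S=\operatorname{diag}(s_i)-XUX$. Thus $S,T\succ0$ for small $\varepsilon$. By (4) there is a compact interval $\mathcal I\subset(0,\infty)$ that contains the wells in its interior and contains the spectra of all estimates, for all $m$ and all small $\varepsilon$.

Below, $\Sigma$ has its spectrum in $\mathcal I$. The constants $c,C>0$ and those implicit in $O(\cdot)$ do not depend on $m$, $\varepsilon$, $T$, $P$ or $\Sigma$. Substitution into the loss gives

$$\Delta(\Sigma)=G(\Sigma)-\operatorname{tr}[UH(\Sigma)],$$
where
$$G(\Sigma)=\sum_i\operatorname{tr}[\Pi_ig_i(\Sigma)],\qquad H(\Sigma)=\Sigma-2X+X\Sigma^{-1}X .$$

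**Step 1. For every $\Sigma$ there is a $P$ with $\|\Sigma-\Sigma_P\|_F^2\le CG(\Sigma)$.**

Let $\pi_i(z)=(z-a_i)(z-b_i)$. By Lemma 1(i), $g_i\ge c\pi_i^2$ on $\mathcal I$. Hence $\|\Pi_i\pi_i(\Sigma)\|_F\le C\sqrt G$.

For $i\ne j$ the polynomials $\pi_i$ and $\pi_j$ are coprime, so $z=\pi_i(z)A(z)+B(z)\pi_j(z)$ for some polynomials $A$ and $B$. Evaluate this at $\Sigma$ and multiply by $\Pi_i$ on the left and $\Pi_j$ on the right. This yields $\|\Sigma_{ij}\|_F\le C\sqrt G$.

It follows that
$$\pi_i(\Sigma_{ii})=[\pi_i(\Sigma)]_{ii}-\sum_{j\ne i}\Sigma_{ij}\Sigma_{ji}$$
also has Frobenius norm at most $C\sqrt G$. Now $|\pi_i(z)|\ge\frac12(b_i-a_i)\operatorname{dist}(z,\{a_i,b_i\})$. Rounding each eigenvalue of $\Sigma_{ii}$ to the nearer of $a_i,b_i$ therefore produces the required $\Sigma_P$.

**Step 2. An exact quadratic representation of $G$.**

Let $P$ be arbitrary, and put $K=\Sigma-\Sigma_P$ and $N=N(P)$. The spectral projections of $\Sigma_P$ are
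$$R_{x_i}=e_ie_i^\top\otimes(I_m-P_i),\qquad R_{y_i}=e_ie_i^\top\otimes P_i .$$
For a well $w$ of index $i$, let $\gamma_w(z)=g_i(z)/(z-w)^2$. This function extends smoothly to $z=w$ and is nonnegative. On symmetric matrices define the positive semidefinite symmetric bilinear form
$$q_\Sigma(A,B)=\sum_w\operatorname{tr}[R_wA\gamma_w(\Sigma)BR_w].$$
Since $R_w(\Sigma-wI)=R_wK$ and $\Pi_i=R_{x_i}+R_{y_i}$, we have
$$G(\Sigma)=q_\Sigma(K,K).$$

Write $q$ for $q_{\Sigma_P}$. If $u$ and $v$ are eigenvectors of $\Sigma$ and $\Sigma_P$ with eigenvalues $z$ and $z'$, then
$$u^\top[\gamma_w(\Sigma)-\gamma_w(\Sigma_P)]v=[\gamma_w(z)-\gamma_w(z')]\,u^\top v,\qquad u^\top Kv=(z-z')\,u^\top v .$$
As $\gamma_w$ is Lipschitz on $\mathcal I$, this gives $\|\gamma_w(\Sigma)-\gamma_w(\Sigma_P)\|_F\le C\|K\|_F$. Consequently

$$|q_\Sigma(A,B)-q(A,B)|\le C\|A\|\,\|B\|_F\|K\|_F. \tag{6}$$

Moreover, with $\langle\cdot,\cdot\rangle$ the Frobenius inner product,
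$$q(A,B)=\tfrac12\sum_{w,w'}h(w,w')\langle R_wAR_{w'},R_wBR_{w'}\rangle,\qquad h(w,w')=\gamma_w(w')+\gamma_{w'}(w).$$
If $w$ and $w'$ have different indices $i$ and $j$, then
$$h(w,w')=\frac{g_i(w')+g_j(w)}{(w-w')^2}>0 .$$

**Step 3. The sign of the interaction.**

For wells $w,w'$ of indices $i\ne j$, put
$$\rho(w,w')=\frac{[1-x_ix_j/(ww')]^2}{h(w,w')},\qquad \kappa_{ij}=\rho(y_i,x_j)+\rho(x_i,y_j)-\rho(y_i,y_j).$$
We claim that $\kappa_{ij}>0$ if $i$ and $j$ are alike, and $\kappa_{ij}<0$ otherwise.

By symmetry, assume that $\tau=t_j-t_i>0$. Then $a_j<a_i<b_i<b_j$, and $\mu=(s_i-s_j)/\tau>0$. From $g_i(w')+g_j(w)=(f_i-f_j)(w')-(f_i-f_j)(w)$ we obtain
$$h(w,w')=\frac{\tau\,(ww'-\mu)}{ww'\,(w'-w)} .$$
Positivity of $h$ shows that $wa_j<\mu<wb_j$ for both $w\in\{a_i,b_i\}$. In particular $a_j^2<\mu<b_j^2$, and $\xi=x_ix_j$ differs from $\mu$. Partial fractions give
$$\tau\rho(w,w')=(w'-w)-\frac{\xi^2}{\mu}\Big(\frac1w-\frac1{w'}\Big)+\frac{(\mu-\xi)^2}{\mu}\,\psi(w,w'),\qquad\psi(w,w')=\frac{w'-w}{ww'-\mu}.$$

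The first two terms are sums of a function of $w$ and a function of $w'$. For the third,
$$\psi(b_i,w')-\psi(a_i,w')=\frac{(b_i-a_i)(\mu-w'^2)}{(a_iw'-\mu)(b_iw'-\mu)},$$
which is positive at $w'=a_j$ and negative at $w'=b_j$. Hence
$$\rho(b_i,b_j)-\rho(a_i,b_j)-\rho(b_i,a_j)+\rho(a_i,a_j)<0 .$$
Since $\rho(x_i,x_j)=0$, the left-hand side equals $-\kappa_{ij}$ for alike indices and $\kappa_{ij}$ otherwise. This proves the claim.

**Step 4. Choice of $E$ and $D$.**

By Step 3 we may define $E_{ij}=E_{ji}=(c_{ij}/\kappa_{ij})^{1/2}$ for $i<j$, and $E_{ii}=0$. Let $V=X\Sigma_P^{-1}$. This matrix is symmetric and block diagonal, with $\|V\|\le C$ and $\|V-I\|_F\le C\sqrt N$. Put
$$J=E-VEV,\qquad W=\sum\frac{R_wJR_{w'}}{h(w,w')},$$
where the sum runs over ordered pairs of wells with different indices. Then $W$ is symmetric, $\|W\|\le C$ and $\|W\|_F\le C\sqrt N$. Because the diagonal blocks of $J$ vanish,
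$$2q(A,W)=\operatorname{tr}(JA)\quad\text{for all symmetric }A .$$

For $w,w'$ of indices $i\neq j$ we have $R_wJR_{w'}=[1-x_ix_j/(ww')]\,R_wER_{w'}$. Using $\|P_iP_j\|_F^2=\operatorname{tr}(P_iP_j)$, and the same identity for the complementary projections, we find
$$q(W,W)=\sum_{i<j}E_{ij}^2\big[\rho(y_i,x_j)\operatorname{tr}P_i+\rho(x_i,y_j)\operatorname{tr}P_j-\kappa_{ij}\operatorname{tr}(P_iP_j)\big].$$
Also $H(\Sigma_P)=\bigoplus_iy_i^{-1}(y_i-x_i)^2P_i$. We can therefore choose a diagonal matrix $D$, independent of $m$ and $P$, that matches the linear terms:

$$Q(P)=-q(W,W)-\operatorname{tr}[DH(\Sigma_P)]. \tag{7}$$

**Step 5. Completing the square.**

Put $\mathcal E=\varepsilon^3N+\varepsilon\|K\|_F^2$, and note that $\varepsilon^2\sqrt N\|K\|_F\le\mathcal E$. Applying the resolvent identity twice gives
$$H(\Sigma)=H(\Sigma_P)+K-VKV+VK\Sigma^{-1}KV .$$
We have $\operatorname{tr}[EH(\Sigma_P)]=0$, and $\|A-VAV\|_F\le C\|A\|\sqrt N$ for every $A$. Since $\|U-\varepsilon E-\varepsilon^2D\|\le\varepsilon^3$, it follows that
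$$\operatorname{tr}[UH(\Sigma)]=\varepsilon^2\operatorname{tr}[DH(\Sigma_P)]+\varepsilon\operatorname{tr}(JK)+O(\mathcal E).$$
By (6), applied with $A=W$ and $B\in\{K,W\}$,
$$q_\Sigma(K-\varepsilon W,K-\varepsilon W)=G(\Sigma)-\varepsilon\operatorname{tr}(JK)+\varepsilon^2q(W,W)+O(\mathcal E).$$
Together with (7), these identities give, for all $P$ and $\Sigma$,

$$\Delta(\Sigma)=\varepsilon^2Q(P)+q_\Sigma(K-\varepsilon W,K-\varepsilon W)+O(\mathcal E). \tag{8}$$

For (i), take $\Sigma=\Sigma_P+\varepsilon W$. Its spectrum lies in $\mathcal I$ for small $\varepsilon$, the middle term of (8) vanishes, and $\mathcal E\le C\varepsilon^3N$.

For (ii), take $P$ from Step 1, and denote the middle term of (8) by $\Theta\ge0$. Then
$$c\|K\|_F^2\le q_\Sigma(K,K)\le2\Theta+2\varepsilon^2q_\Sigma(W,W)\le2\Theta+C\varepsilon^2N .$$
For any fixed constant $C'$ and $\varepsilon\le1/C'$ we obtain
$$\Theta\ge C'\varepsilon\,\Theta\ge\tfrac12C'\varepsilon\,\big(c\|K\|_F^2-C\varepsilon^2N\big).$$
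Choose $C'$ so large that $\frac12C'c$ exceeds the constant implicit in (8) by at least one. Then (ii) follows.

**Step 6. Computability.**

The numbers $s_i$, $a_i$ and $b_i$ are computable from $t_i$ by bisection, and $E$ and $D$ are explicit in them. Every constant above is an explicit expression in $p$, the coefficients of $Q$, these numbers, the endpoints of $\mathcal I$, the maxima of $\gamma_w$ and $|\gamma_w'|$ on $\mathcal I$, and the positive minimum of $g_i/\pi_i^2$ on $\mathcal I$. The removable singularities are handled by the formula
$$\gamma_w(z)=\int_0^1(1-r)f_i''\big(w+r(z-w)\big)\,dr .$$
The extrema are thus those of computable continuous functions on a compact interval, and are computable. ∎

### E Proofs of Proposition 4 and Corollary 5

Choose distinct $t_1,t_2,t_3$ close to $t$, and apply Lemma 3 to Example 1. As $\varepsilon\downarrow0$, we have $T\to\operatorname{diag}(t_i)$ and $S\to\operatorname{diag}(s^*(t_i))$. The norm conditions therefore hold for $t_i$ close to $t$ and small $\varepsilon$.

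Fix $m\in\{1,2\}$. By Lemma 3(i) and (ii), every estimate $\Sigma$ has a $P$ with
$$\varepsilon^2[Q(P)-\min Q]+\varepsilon\|\Sigma-\Sigma_P\|_F^2=O(\varepsilon^3).$$
By compactness, all limit points of estimates as $\varepsilon\downarrow0$ are of the form $\Sigma_P$ with $P$ a minimizer of $Q$. For $m=1$ these matrices are diagonal, which proves (i).

For $m=2$, (3) shows that the minimizers satisfy $Z_1+Z_2+Z_3=0$. No $Z_i$ equals $\pm I$. For if, say, $Z_1=\pm I$, then $Z_2=\mp I-Z_3$ would have even eigenvalues. Hence
$$Z_i=\begin{pmatrix}\cos\theta_i&\sin\theta_i\\ \sin\theta_i&-\cos\theta_i\end{pmatrix},$$
with angles $2\pi/3$ apart. One of them has $\sin^2\theta_i\ge3/4$.

The corresponding block of $\Sigma_P$ is $\frac12(a_i+b_i)I+\frac12(b_i-a_i)Z_i$. It is the covariance matrix of the two replicates of variable $i$, and their squared correlation is
$$\frac{\zeta(t_i)^2\sin^2\theta_i}{1-\zeta(t_i)^2\cos^2\theta_i}\ge\varrho(t_i)^2 .$$
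Continuity of $\varrho$ gives (ii).

For Corollary 5, the sample covariance matrices converge almost surely to $S\otimes I_2$. By (4) the estimates eventually stay in a compact set of positive definite matrices, on which the losses converge uniformly. Every limit point is therefore an estimate for $(S\otimes I_2,T\otimes I_2)$. The property in Proposition 4(ii) is open, so the claim follows. ∎

### F Proofs of Proposition 6 and Corollary 7

**The cited theorem.** A *game* consists of finitely many questions $u$, an answer set $\{1,\dots,k_u\}$ for each question, and a set $\mathcal F$ of forbidden quadruples $(u,\alpha,v,\beta)$. A *strategy* of dimension $d$ consists of $d\times d$ orthogonal projections $P_{u\alpha}$ with $\sum_\alpha P_{u\alpha}=I_d$ for every $u$. Its *cost* is
$$\Gamma(P)=\sum_{\mathcal F}\operatorname{tr}(P_{u\alpha}P_{v\beta})=\sum_{\mathcal F}\|P_{u\alpha}P_{v\beta}\|_F^2 .$$

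> **Theorem** (Ji et al. 2020; Bowen et al. 2025, Theorem 1.1). From a Turing machine $\mathcal M$ one can compute a game with the following properties. If $\mathcal M$ halts, some strategy has cost zero. If $\mathcal M$ does not halt, then for every $d$, every strategy of dimension $d$ has cost at least $d/2$.

The cited statement concerns the winning probability of synchronous strategies. To obtain the form above, forbid the rejected answers to each pair of questions that has positive probability. The losing probability is then at most $\Gamma/d$. We may restrict to real projections, since a complex strategy yields a real one of twice the dimension and twice the cost.

We append to this game a disjoint copy of the magic square game (Mermin 1990; Peres 1990). Its questions are the rows and columns of a $3\times3$ array. An answer fills the line with signs whose product is $1$, or $-1$ for the last column. Two answers that disagree on a cell are forbidden. This game has a strategy of cost zero, but none in dimension one.

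The enlarged game retains both properties of the theorem, the first by taking a tensor product of strategies. In addition, all its strategies of dimension one have cost at least $1$. Call $m$ *frustrated* if for every $d\le m$ all strategies of dimension $d$ have cost at least $d/2$. Then $m=1$ is always frustrated, and every $m$ is frustrated if $\mathcal M$ does not halt.

**The quadratic form.** For arbitrary $m\times m$ orthogonal projections $P_0$ and $P_{u\alpha}$, define
$$\Lambda(P)=\sum_u\Big\|\sum_\alpha P_{u\alpha}-P_0\Big\|_F^2+\sum_u\sum_{\alpha\ne\beta}\|P_{u\alpha}P_{u\beta}\|_F^2+\Gamma(P).$$
We claim that an integer $C_1\geq 1$ can be computed from the game such that

$$N(P)\le C_1\Lambda(P)\quad\text{whenever } m\text{ is frustrated}. \tag{9}$$

The proof rounds $P$ to a strategy; compare Kim et al. (2018) and Mančinska et al. (2025). Write $A\approx B$ if $\|A-B\|_F\le C\sqrt\Lambda$, with $C$ an explicit function of the size of the game.

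Fix $u$ and drop it from the notation. We have $\sum_\alpha P_\alpha\approx P_0$, and $P_\alpha P_\beta\approx0$ for $\alpha\ne\beta$. Hence $P_0P_\beta\approx P_\beta$. The matrix $B=P_0(\sum_\alpha\alpha P_\alpha)P_0$ therefore satisfies $(B-\beta P_0)P_\beta\approx0$.

On the range of $P_0$, assign each eigenvalue of $B$ to a nearest answer $\alpha$. Let $\tilde P_\alpha$ be the resulting spectral projections, so that $\sum_\alpha\tilde P_\alpha=P_0$. For $\alpha\ne\beta$, the eigenvalues assigned to $\alpha$ are at distance at least $\frac12$ from $\beta$. Thus
$$\|\tilde P_\alpha P_\beta\|_F\le2\|\tilde P_\alpha(B-\beta P_0)P_\beta\|_F,$$
and so $\tilde P_\alpha P_\beta\approx0$. It follows that
$$\tilde P_\alpha=\tilde P_\alpha P_0\approx\sum_\beta\tilde P_\alpha P_\beta\approx\tilde P_\alpha P_\alpha\approx\sum_\beta\tilde P_\beta P_\alpha=P_0P_\alpha\approx P_\alpha .$$

The $\tilde P_{u\alpha}$ form a strategy of dimension $\operatorname{tr}P_0\le m$, unless $P_0=0$. Since $\tilde P_{u\alpha}\tilde P_{v\beta}\approx P_{u\alpha}P_{v\beta}$, its cost is at most $C\Lambda$. If $m$ is frustrated, we conclude that $\operatorname{tr}P_0\le2C\Lambda$, which is also true when $P_0=0$. Finally,
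$$\operatorname{tr}P_{u\alpha}=\|P_{u\alpha}\|_F^2\le2\operatorname{tr}P_0+C\Lambda .$$
This proves (9).

Now put $Q=2C_1\Lambda-N$. It has two properties.

(a) If $m$ is frustrated, then $Q(P)\ge N(P)$ for all $P$.

(b) If there is a strategy of cost zero in dimension $d$, then for every $m\ge d$ some $P$ has $Q(P)=-N(P)\le-m/2$.

Property (a) is immediate from (9). For (b), take the direct sum of $\lfloor m/d\rfloor$ copies of the strategy, let $P_0$ be the identity on that sum, and pad all matrices with zeros.

When expanded, $Q$ has the form required in Lemma 3. The coefficients of $\operatorname{tr}(P_0P_{u\alpha})$ are negative, and those of all other products of two distinct projections are nonnegative.

**The instance.** Let $p=1+\sum_uk_u$, with one index for $P_0$ and one for each $P_{u\alpha}$. Fix once and for all a rational open rectangle inside $\mathcal R$ and a rational interval of values $t$ whose points $(s^*(t),t)$ lie in it.

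Choose distinct $t_i$ in this interval such that $x_0=b(t_0)$ and $x_i=a(t_i)$, $i\ne0$, are rational. This can be done effectively, because $a$ and $b$ are computable, continuous and strictly monotone. The sign conditions of Lemma 3 then hold.

Compute a rational $\varepsilon\le\varepsilon_0$ with $C\varepsilon\le\frac12$, small enough that all pairs allowed by the lemma satisfy $R(S,T)\subset\mathcal R$. Then compute a rational $T$ as in the lemma. The matrix $S=X+X^3-XTX$ is rational too.

**Verification.** Let $m$ be frustrated and let $\Sigma$ be an estimate. By Lemma 3(ii) and (a),
$$0=\Delta(X\otimes I_m)\ge\Delta(\Sigma)\ge\tfrac12\varepsilon^2N(P)+\varepsilon\|\Sigma-\Sigma_P\|_F^2$$
for some $P$. Hence $P=0$ and $\Sigma=X\otimes I_m$. This proves (i) and (ii).

Suppose that $\mathcal M$ halts. By Lemma 3(i) and (b), every estimate $\Sigma$ has $\Delta(\Sigma)\le-\varepsilon^2m/4$ once $m\ge d$. Since $L_1(X)=L_1^*$, this is the first claim of (iii).

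Let $\Sigma^\circ$ be obtained from $\Sigma$ by deleting all entries between different groups. It is separated, so $\Delta(\Sigma^\circ)\ge0$ by (i). Its spectrum lies in $\mathcal I$. On the convex set of matrices with spectrum in $\mathcal I$, the gradient of $L_m$ has bounded operator norm, and hence Frobenius norm at most $C\sqrt m$. Therefore
$$\|\Sigma-\Sigma^\circ\|_F\ge\frac{\varepsilon^2\sqrt m}{4C} .$$
All variances in $\Sigma$ are at most $\max\mathcal I$. The second claim of (iii) follows, with a computable $\delta\le\varepsilon^2/4$. This proves Proposition 6.

**Proof of Corollary 7.** Part (i) follows from Proposition 6 and the undecidability of the halting problem.

For (ii), suppose that a computable bound exists, and let $m_0$ be its value on the pair constructed from $\mathcal M$. If $\mathcal M$ halts, some $m\le m_0$ has a nonseparated estimate, and this $m$ is not frustrated. If $\mathcal M$ does not halt, every $m$ is frustrated. Whether a given $m$ is frustrated is a first-order statement about real numbers with rational coefficients, and is thus decidable (Tarski 1951). Testing all $m\le m_0$ would decide whether $\mathcal M$ halts, a contradiction. ∎

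## References

Anderson PW (1959) New approach to the theory of superexchange interactions. Phys Rev 115:2–13

Bien J, Tibshirani RJ (2011) Sparse estimation of a covariance matrix. Biometrika 98:807–820

Bowen L, Chapman M, Vidick T (2025) The Aldous–Lyons conjecture II: undecidability. arXiv:2501.00173

Cibinel L, Roverato A, Vinciotti V (2024) A unified approach to penalized likelihood estimation of covariance matrices in high dimensions. arXiv:2410.02403

Dümbgen L, Tyler DE (2016) Geodesic convexity and regularized scatter estimators. arXiv:1607.05455

Goemans MX, Williamson DP (1995) Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J ACM 42:1115–1145

Ji Z, Natarajan A, Vidick T, Wright J, Yuen H (2020) MIP\* = RE. arXiv:2001.04383

Kempe J, Kitaev A, Regev O (2006) The complexity of the local Hamiltonian problem. SIAM J Comput 35:1070–1097

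Kim SJ, Paulsen V, Schafhauser C (2018) A synchronous game for binary constraint systems. J Math Phys 59:032201

Ledoit O, Wolf M (2004) A well-conditioned estimator for large-dimensional covariance matrices. J Multivar Anal 88:365–411

Mančinska L, Spaas P, Spirig T (2025) Gap-preserving reductions and RE-completeness of independent set games. arXiv:2505.05253

Mazumder R, Hastie T (2012) Exact covariance thresholding into connected components for large-scale graphical lasso. J Mach Learn Res 13:781–794

Mermin ND (1990) Simple unified form for the major no-hidden-variables theorems. Phys Rev Lett 65:3373–3376

Peres A (1990) Incompatible results of quantum measurements. Phys Lett A 151:107–108

Tarski A (1951) A decision method for elementary algebra and geometry, 2nd edn. University of California Press, Berkeley

van Wieringen WN, Leday GGR (2024) Ridge-type covariance and precision matrix estimators of the multivariate normal distribution. Stat Pap 65:5835–5849

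van Wieringen WN, Peeters CFW (2016) Ridge estimation of inverse covariance matrices from high-dimensional data. Comput Stat Data Anal 103:284–303

Warton DI (2008) Penalized normal likelihood and ridge regularization of correlation and covariance matrices. J Am Stat Assoc 103:340–349

Witten DM, Friedman JH, Simon N (2011) New insights and faster computations for the graphical lasso. J Comput Graph Stat 20:892–900

Zwiernik P, Uhler C, Richards D (2017) Maximum likelihood estimation for linear Gaussian covariance models. J R Stat Soc Ser B 79:1269–1292
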